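\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\wU}{\widehat U}
\newcommand{\tU}{\widetilde U}
\newcommand{\wH}{\widehat H}
\newcommand{\MM}{\mathcal M}

\title{Regularity and Exact Asymptotics of the Free Boundaries in Finite-Horizon Consumption-Investment with a Drawdown Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent who invests over a finite horizon in a Black--Scholes market with a positive interest rate, and whose consumption must stay above a fraction $b\in(0,1)$ of its past peak $h$. The utility $U$ is any $C^2$ function with $U'>0$ and $U''<0$ that is bounded above by a sublinear power. Guan, Gu, Zhang and Li showed that three continuous wealth thresholds describe the solution, and that the upper two meet at maturity. We find the exact law by which they meet. With time $\tau$ remaining, their distance is asymptotic to an explicit prefactor times
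\[
\exp\Big(-\frac{\ln^2(U'(bh)/U'(h))}{4\ka^2\tau}\Big),
\]
where $\ka$ is the Sharpe ratio. We also prove that the three thresholds are jointly $C^1$ in time and peak, and jointly $C^k$ when $U\in C^{k+1}$.

Both results come from one function of two variables, independent of the utility, which determines when the peak is raised. It is real analytic before maturity and flat to infinite order at maturity. We bound it on every horizon and find its exact rate of convergence for long horizons.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10.
\end{abstract}

\section{Introduction}

In the model of Merton \cite{Mer69}, optimal consumption follows every movement of wealth. Dybvig \cite{Dyb95} modelled attachment to a standard of living by forbidding consumption to fall, and Riedel \cite{Rie09} solved this ratcheting problem for general utilities. Arun \cite{Arun12} allowed consumption to fall to a fraction $b$ of its running maximum. This drawdown constraint was then studied for general utilities by Jeon and Park \cite{JP21}, for dividends by Angoshtari, Bayraktar and Young \cite{ABY19}, and in incomplete semimartingale markets by Tanana \cite{Tan23}.

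On a finite horizon the thresholds of the optimal policy move with time and are no longer explicit. Jeon and Oh \cite{JO22} decomposed the dual problem into stopping problems, and obtained a verification theorem and integral representations. Chen, Li, Yi and Yu \cite{CLYY} treated power utility with bankruptcy by PDE methods. The work closest to ours is that of Guan, Gu, Zhang and Li \cite{GGZL}. For general utility they construct a classical solution of the Hamilton--Jacobi--Bellman (HJB) inequality and three wealth thresholds $x^L<x^H<x^*$, which depend on the time $t$ and the peak $h$. The agent consumes $bh$ below $x^L$, consumes $h$ between $x^H$ and $x^*$, and raises the peak at $x^*$. Their Theorem 3.2 states that the thresholds are continuous and increasing in $h$, and that $x^*-x^H\to0$ at maturity. They also show that the dual switching boundary is $C^\infty$ in time for fixed $h$. More recent regularity results for related models concern consumption adjustment with a mean-reverting risk premium \cite{HJO26} and time-dependent welfare floors \cite{HJK26}.

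To our knowledge, neither the rate at which $x^*$ and $x^H$ meet nor the joint differentiability of the thresholds for general utility has been determined. For ratcheting ($b=1$) the dual boundary moves on the usual diffusive scale $\sqrt\tau$, where $\tau=T-t$. We show that the behavior is different for every $b\in(0,1)$. We assume a positive interest rate and the utility conditions \eqref{U} below.

First, we prove an exact asymptotic formula for $x^*-x^H$ (Theorem \ref{thm:x}). Put $\ell=\ln(U'(bh)/U'(h))$. The gap is asymptotic to an explicit constant times $\tau^{5/4}e^{-\ell^2/(4\ka^2\tau)}$ when the terminal utility has infinite slope at zero. Without terminal utility the power is $9/4$. So the region in which the agent consumes at the peak, but does not raise it, is exponentially thin near maturity. The reason is that a higher peak is costly only if the logarithm of marginal utility later rises by $\ell$.

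Second, we improve continuity of the three thresholds to joint $C^1$ regularity under the same smoothness assumption $U\in C^2$, and to joint $C^k$ regularity for $U\in C^{k+1}$.

Third, we describe the switching threshold in units of marginal utility on all horizons (Theorem \ref{thm:d}). It is jointly real analytic in $(\tau,\ell)$ for $\tau>0$. It is smooth up to $\tau=0$ but not analytic there. It satisfies explicit two-sided inequalities, and it approaches its stationary value at an exact rate, which has three regimes.

Several tools are borrowed. The link between stopping and Stefan problems goes back to van Moerbeke \cite{vM76} and Friedman \cite{Fr75}. The Volterra equation for the boundary flux is classical \cite[Chapter 8]{Fr64}, and Goodman and Ostrov \cite{GO02} used a related equation for the American put near expiry. Christensen and Fischer \cite{CF21} bound stopping boundaries by integrating against exponentials, which is akin to our mass balance. Long-horizon rates for the put are studied in \cite{CCC11}. Analyticity for the classical Stefan problem is due to Friedman \cite{Fr76}, see also \cite{PSS07}, and we use Angenent's device of inserting a parameter into the time variable \cite{An90}. The new difficulty is that the latent heat vanishes at the starting point of the front, and the flux has an essential singularity that depends on $\ell$. We handle it by a change of time that makes the singularity independent of the parameters.

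Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:simp} reduces the HJB inequality to an obstacle problem, whose free boundary is analyzed in Section \ref{sec:obs}. Section \ref{sec:dual} solves the dual problem, and Section \ref{sec:orig} returns to the wealth variable.

\section{Model formulation}\label{sec:model}

Let $B$ be a Brownian motion with its augmented filtration, and write $\R^+=(0,\infty)$. The interest rate is $r>0$, the stock has drift $\mu>r$ and volatility $\sigma>0$, and $\ka=(\mu-r)/\sigma$. Fix a discount rate $\rho>0$ and a fraction $b\in(0,1)$. The endpoints $b=0$ and $b=1$ are excluded because two of the thresholds then coincide.

For a starting date $t<T$ we put $\tau=T-t$ and denote elapsed time by $u\in[0,\tau]$. An amount $\Pi$ held in the stock and a consumption rate $C$ generate the wealth and the peak
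\[
\mathrm dX_u=[rX_u+(\mu-r)\Pi_u-C_u]\dd u+\sigma\Pi_u\dd B_u,\quad X_0=x,
\qquad H_u=h\vee\sup_{\nu\le u}C_\nu .
\]
A progressively measurable pair $(\Pi,C)$ is admissible if $\E\int_0^\tau(C_u+\Pi_u^2)\dd u<\infty$, $X\ge0$, and the drawdown constraint $C\ge bH$ holds. The value function is
\[
V(x,t,h)=\sup_{\Pi,C}\E\Big[\int_0^\tau e^{-\rho u}U(C_u)\dd u+e^{-\rho\tau}U_T(X_\tau)\Big]
\]
on $\mathcal R_T=\{x>\underline x(t,h),\ 0\le t<T,\ h>0\}$, where $\underline x=bh(1-e^{-r\tau})/r$.

Throughout the paper we assume that, for some $K_0>0$ and $\gamma\in(0,1)$,
\begin{equation}\label{U}
U\in C^2(\R^+),\qquad U'>0,\qquad U''<0,\qquad U(c)\le K_0(1+c^{1-\gamma}).
\end{equation}
The terminal utility $U_T$ either vanishes identically or satisfies \eqref{U}, and $U_T(0):=U_T(0+)$. Let $I$ be the inverse of $U'$, extended by zero for $y\ge U'(0+)$. Define $I_T$ in the same way, with $I_T\equiv0$ if $U_T\equiv0$. Since $\frac c2U'(c)\le U(c)-U(1)$ for $c\ge2$, both $I$ and $I_T$ are $O(1+y^{-1/\gamma})$.

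The HJB inequality is
\begin{equation}\label{HJB}
\begin{cases}
\min\Big\{-V_t-\sup\limits_\pi\big(\tfrac12\sigma^2\pi^2V_{xx}+(\mu-r)\pi V_x\big)-\wU(V_x,h)-rxV_x+\rho V,\ -V_h\Big\}=0,\\
V(x,T-,h)=U_T(x),
\end{cases}
\end{equation}
where $\wU(y,h)=\max_{bh\le c\le h}(U(c)-cy)$.

\section{Main results}\label{sec:main}

We begin with solvability and verification. This statement is known in substance \cite{JO22,GGZL} and is not the contribution of the paper. We prove it because we need the representation that the proof provides. The lower bound on $U_T$ and the boundedness of $V$ that are assumed in \cite{GGZL} are not needed.

\begin{theorem}\label{thm:V}
The value function belongs to $C^{2,1,1}(\mathcal R_T)$ and solves \eqref{HJB}. It satisfies $V_{xx}<0$, and $V_x(\cdot,t,h)$ maps $(\underline x,\infty)$ onto $\R^+$. There is an optimal strategy, along which
\[
\Pi=-\frac{\mu-r}{\sigma^2}\frac{V_x}{V_{xx}},\qquad C=\min\{H,\max\{bH,I(V_x)\}\}.
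\]
\end{theorem}

As in \cite{GGZL}, we divide $\mathcal R_T$ into four regions:
\begin{itemize}
\item the switching region $\mathcal S=\{V_h=0\}$;
\item the high consumption region $\mathcal{HC}=\{V_h<0,\ V_x\le U'(h)\}$;
\item the medium consumption region $\mathcal{MC}=\{V_h<0,\ U'(h)<V_x<U'(bh)\}$;
\item the low consumption region $\mathcal{LC}=\{V_h<0,\ V_x\ge U'(bh)\}$.
\end{itemize}
To describe them, set
\[
\ell(h)=\ln\frac{U'(bh)}{U'(h)},\quad m=\frac{\rho-r}{\ka^2}-\frac12,\quad
\beta=\sqrt{m^2+\frac{2\rho}{\ka^2}},\quad \la=\frac{\beta^2}2,\quad n=\beta-m .
\]
Then $\ell(h)>0$ and $\la=r/\ka^2+(m+1)^2/2$, so that $\beta>|m+1|$ and $n>1$. With $\Phi$ the standard normal distribution function, define
\begin{align}
F(a)&=\int_0^ae^{(n-1)\eta}(e^\eta-1)\dd\eta,\qquad
\Lambda(\ell)=\Big(\frac8\pi\Big)^{1/4}\frac{\sqrt b\;e^{(m+1)\ell/2}}{\ell^{3/2}},\notag\\
G(a,s,\ell)&=b(m+1)e^{(n-1)a-rs/\ka^2}\,\Phi\Big(\frac{(m+1)s-\ell-a}{\sqrt s}\Big)\notag\\
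&\qquad-bm\,e^{\ell+na-\rho s/\ka^2}\,\Phi\Big(\frac{ms-\ell-a}{\sqrt s}\Big).\label{G}
\end{align}
Finally, the stationary threshold $\delta_\infty=\delta_\infty(\ell)>0$ is defined by
\[
F(\delta_\infty)=\frac{b\,e^{-(n-1)\ell}}{n(n-1)} .
\]
It corresponds to the infinite-horizon problem of \cite{Arun12,JP21}.

\begin{theorem}\label{thm:d}
There is a function $\delta:\R^+\times\R^+\to\R^+$, depending only on $b$, $r/\ka^2$ and $\rho/\ka^2$, such that for all $U$ and $U_T$ as in Section \ref{sec:model},
\begin{equation}\label{S}
\mathcal S=\big\{V_x\le U'(h)\,e^{-\delta(\ka^2\tau,\ell(h))}\big\}.
\end{equation}
The function $\delta=\delta(s,\ell)$ has the following properties.
\begin{enumerate}
\item[(i)] It is jointly real analytic, $\delta_s>0$, and $-1\le\delta_\ell\le0$.
\item[(ii)] For all $s,\ell>0$,
\begin{equation}\label{sandwich}
\int_0^sG(\delta(s,\ell),u,\ell)\dd u\le F(\delta(s,\ell))\le\int_0^sG(0,u,\ell)\dd u .
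\end{equation}
\item[(iii)] As $s\to0$, locally uniformly in $\ell$,
\begin{equation}\label{small}
\delta=\Big(2\int_0^sG(0,u,\ell)\dd u\Big)^{1/2}\big(1+O(\delta/s)\big)
=\Lambda(\ell)\,s^{5/4}e^{-\ell^2/(4s)}\big(1+O(s)\big).
\end{equation}
For all $i,k\ge0$,
\begin{equation}\label{der}
\partial_s^i\partial_\ell^k\delta=O(s^{-2i-k}\delta),\qquad
\partial_s^i\delta\sim\Big(\frac{\ell^2}{4s^2}\Big)^i\delta ,
\end{equation}
the first locally uniformly in $\ell$ and the second for each $\ell$. In particular, the extension of $\delta$ by zero to $s\le0$ is $C^\infty$, but it is not analytic at $s=0$.
\item[(iv)] For each $\ell$, as $s\to\infty$,
\[
\delta_\infty-\delta\sim
\begin{cases}
\dfrac{b\ka^2(m+1)}{r(e^{\delta_\infty}-1)}\,e^{-rs/\ka^2},&r<\rho+\ka^2/2,\\[3mm]
\dfrac{b\ka^2}{r(e^{\delta_\infty}-1)}\,\dfrac{e^{-rs/\ka^2}}{\sqrt{2\pi s}},&r=\rho+\ka^2/2,\\[3mm]
C_\infty\,s^{-3/2}e^{-\la s},&r>\rho+\ka^2/2,
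\end{cases}
\]
where $C_\infty\in(0,\infty)$ is a constant that we do not compute.
\end{enumerate}
\end{theorem}

Our main result expresses this in terms of wealth. Put
\begin{gather*}
\tU_T(y)=\sup_{x>0}(U_T(x)-xy),\qquad Y_u=y\,e^{(\rho-r-\ka^2/2)u-\ka B_u},\\
v^T(y,\tau)=e^{-\rho\tau}\,\E\,\tU_T(Y_\tau),\qquad
R(\tau,h)=U'(h)\,v^T_{yy}(U'(h),\tau)\ge0,\qquad A=-U''/U' .
\end{gather*}
Thus $R$ is a Gaussian integral that does not involve the constraint.

\begin{theorem}\label{thm:x}
There are functions $\underline x<x^L<x^H<x^*<\infty$ on $[0,T)\times\R^+$ such that, within $\mathcal R_T$,
\begin{align*}
\mathcal{LC}&=\{x\le x^L\},&\mathcal{MC}&=\{x^L<x<x^H\},\\
\mathcal{HC}&=\{x^H\le x<x^*\},&\mathcal S&=\{x\ge x^*\}.
\end{align*}
\begin{enumerate}
\item[(i)] The functions $x^L,x^H,x^*$ are jointly $C^1$, with strictly positive derivatives in $h$. If $U\in C^{k+1}(\R^+)$, $1\le k\le\infty$, they are jointly $C^k$. No further smoothness of $U_T$ is required.
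\item[(ii)] Fix $h$, and put $\ell=\ell(h)$ and $x_0=I_T(U'(h))$. As $\tau=T-t\to0$, we have $x^L\to I_T(U'(bh))$, $x^H\to x_0$, and
\begin{equation}\label{gap}
x^*(t,h)-x^H(t,h)\sim\Big(R(\tau,h)+\frac\tau{A(h)}\Big)\Lambda(\ell)\,(\ka^2\tau)^{5/4}
\exp\Big(-\frac{\ell^2}{4\ka^2\tau}\Big).
\end{equation}
If $U'(h)<U_T'(0+)$, then $R(\tau,h)\to-U_T'(x_0)/U_T''(x_0)$. If $U'(h)>U_T'(0+)$, in particular if $U_T\equiv0$, then $R(\tau,h)=o(\tau)$. In every case,
\[
\lim_{t\to T}\,(T-t)\ln\big(x^*(t,h)-x^H(t,h)\big)=-\frac1{4\ka^2}\ln^2\frac{U'(bh)}{U'(h)} .
\]
\end{enumerate}
\end{theorem}

Parts (i)--(iv) of Theorem \ref{thm:d} are proved in Section \ref{sec:obs}. The remaining assertions are proved in Section \ref{sec:orig}.

\section{Simplification of the equation}\label{sec:simp}

Let $\mathcal L=\frac12\ka^2y^2\partial_{yy}+(\rho-r)y\partial_y-\rho$. Following \cite{GGZL}, the transform $v=\sup_x(V-xy)$ formally turns \eqref{HJB} into
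\begin{equation}\label{dual}
\min\{v_\tau-\mathcal Lv-\wU(y,h),\ -v_h\}=0,\qquad v(y,0,h)=\tU_T(y),
\end{equation}
and $w=-v_h$ should solve $\min\{w_\tau-\mathcal Lw+\wU_h,\ w\}=0$ with zero initial value. With $y=U'(h)e^z$ we have
\[
\wU_h(y,h)=U'(h)f_{\ell(h)}(z),\qquad f_\ell(z)=(1-e^z)^+-b(e^z-e^\ell)^+ .
\]
We are therefore led to the obstacle problem
\begin{equation}\label{obs}
\min\{W_s-\mathcal TW+f_\ell,\ W\}=0,\qquad W(z,0,\ell)=0,\qquad
\mathcal T=\tfrac12\partial_{zz}+m\partial_z-\frac\rho{\ka^2},
\end{equation}
and to the definition
\begin{equation}\label{w}
w(y,\tau,h)=\frac{U'(h)}{\ka^2}\,W\Big(\ln\frac y{U'(h)},\ \ka^2\tau,\ \ell(h)\Big).
\end{equation}
The utility does not appear in \eqref{obs}. The proofs run in the opposite direction: we study $W$, construct $v$ from it, and then identify $V$.

\section{The free boundary of the obstacle problem}\label{sec:obs}

In this section $c$ and $C$ denote positive constants, and we often omit $\ell$ from the notation. The following lemma is the only result that we take from earlier work on the model. It is \cite[Theorem 5.4 and Propositions 5.5--5.9]{GGZL}, applied at $h=1$ to a CRRA utility with $U'(1)=1$ and $U'(b)=e^\ell$. Its regularity part rests on \cite{Fr75}.

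\begin{lemma}\label{lem:known}
For each $\ell>0$, problem \eqref{obs} has a solution $W$ that is continuous on $\R\times[0,\infty)$, lies in $W^{2,1}_{q,\mathrm{loc}}(\R\times\R^+)$ for all $q<\infty$, and satisfies $0\le W\le Ce^z$. For $s>0$ the derivatives $W_z$ and $W_s$ are continuous and nonnegative, and $W>0$ exactly when $z>-\delta(s)$. The function $\delta=\delta(\cdot,\ell)$ is $C^\infty$ and strictly increasing on $\R^+$, and $\delta(0+)=0$.
\end{lemma}

This defines the function $\delta$ of Theorem \ref{thm:d}. Let $Z_u=z+mu+B_u$. It\^o's formula for Sobolev functions, with localization justified by $W\le Ce^z$, gives
\begin{equation}\label{stop}
\begin{split}
W(z,s)&=\sup_{\vartheta\le s}\E\int_0^\vartheta e^{-\rho u/\ka^2}\big(-f_\ell(Z_u)\big)\dd u\\
&=-\E\int_0^se^{-\rho u/\ka^2}f_\ell(Z_u)\,1_{\{Z_u>-\delta(s-u)\}}\dd u .
\end{split}
\end{equation}
The supremum is over stopping times. It is attained at the first time at which $Z_u\le-\delta(s-u)$, or at $s$ if there is no such time.

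\subsection{The Stefan problem and its mass balance}

Let $K(z,s)=(2\pi s)^{-1/2}e^{-z^2/(2s)}$, and put
\begin{gather*}
p=e^{mz+\la s}W_s,\qquad p_0(z)=be^{mz}(e^z-e^\ell)^+,\qquad P(\cdot,s)=K(\cdot,s)*p_0,\\
J(s)=\frac{\mathrm d}{\mathrm ds}F(\delta(s)),\qquad j(s)=e^{\la s-\beta\delta(s)}J(s).
\end{gather*}
Completing squares shows that the function \eqref{G} equals
\begin{equation}\label{Gint}
G(a,s,\ell)=e^{\beta a-\la s}P_z(-a,s)
=b\,e^{(m+1)\ell+\beta a-\la s}\int_0^\infty K(\ell+a+\eta,s)\,g(\eta)\dd\eta,
\end{equation}
where $g(\eta)=(m+1)e^{(m+1)\eta}-me^{m\eta}$. Note that $g(0)=1$.

\begin{lemma}\label{lem:stefan}
We have $\delta_s>0$ and $0\le p\le P$. For $z\in\R$ and $s>0$,
\begin{equation}\label{layer}
p(z,s)=P(z,s)-\int_0^sK(z+\delta(u),s-u)\,j(u)\dd u .
\end{equation}
With $Q=(\delta(s)-\delta(u))/(s-u)$, we also have
\begin{equation}\label{volt}
J(s)=G(\delta(s),s)-\int_0^s\frac{Q\,e^{-(s-u)(Q-\beta)^2/2}}{\sqrt{2\pi(s-u)}}\,J(u)\dd u .
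\end{equation}
In particular, $0<J(s)\le G(\delta(s),s)$.
\end{lemma}

\begin{proof}
Truncating at $s$ the optimal stopping time for the horizon $s+\eta$ gives
\[
W(z,s+\eta)-W(z,s)\le\E\int_s^{s+\eta}e^{-\rho u/\ka^2}f_\ell^-(Z_u)\dd u .
\]
Hence $0\le p\le P$. Since $f_\ell$ does not depend on time, $p_s=\frac12p_{zz}$ in $\{z>-\delta(s)\}$, and $p=0$ elsewhere. For $z>0$, Schauder estimates up to $s=0$ show that $p$ takes the initial value $p_0$ continuously. For $z\le0$ the same follows from $0\le p\le P$.

The free boundary is smooth and lies in $\{z<0\}$, where $f_\ell$ is smooth. So $W$ is smooth up to it from the right. There $W=W_z=W_s=0$, and therefore $\frac12W_{zz}=1-e^{-\delta}$. Differentiating $W_z(-\delta(s),s)=0$ gives $W_{zs}=\delta_sW_{zz}$. Consequently
\[
\tfrac12p_z(-\delta(s)+,s)=e^{\la s-m\delta}(1-e^{-\delta})\,\delta_s=j(s).
\]
The strong maximum principle and the Hopf lemma give $j>0$, so $\delta_s>0$.

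In the sense of distributions, $p_s-\frac12p_{zz}$ equals $-j(s)$ times the unit mass at $z=-\delta(s)$. Apply Duhamel's formula from a time $s_0>0$, which is allowed because $p$ grows at most exponentially. Letting $s_0\to0$ gives \eqref{layer}.

By the jump relation for heat potentials with continuous density on a Lipschitz curve \cite[Chapter 8]{Fr64}, the $z$-derivative of the integral in \eqref{layer} tends to
\[
-j(s)+\int_0^sK_z(\delta(u)-\delta(s),s-u)\,j(u)\dd u
\]
as $z\downarrow-\delta(s)$. The part of the integral near $u=0$ is regular, since $j$ is integrable there. Using $p_z(-\delta+,s)=2j$, we obtain
\[
j(s)=P_z(-\delta(s),s)-\int_0^sQ\,K(\delta(s)-\delta(u),s-u)\,j(u)\dd u .
\]
Multiplication by $e^{\beta\delta(s)-\la s}$ gives \eqref{volt}.
\end{proof}

We compare $p$ with the solutions for a fixed boundary. For $a\ge0$ let
\[
p^a(z,s)=\big(P(z,s)-P(-2a-z,s)\big)1_{\{z>-a\}} .
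\]
It solves the heat equation in $\{z>-a\}$ with initial value $p_0$ and boundary value zero. Define the weighted mass $\MM[\phi](s)=e^{-\la s}\int_\R e^{-\beta z}\phi(z,s)\dd z$.

\begin{proposition}\label{prop:mass}
We have
\begin{equation}\label{mass}
\MM[p](s)=F(\delta_\infty)-F(\delta(s)),\qquad \MM[p^a](s)=\int_s^\infty G(a,u)\dd u .
\end{equation}
Moreover \eqref{sandwich} holds, and $\delta(s)\uparrow\delta_\infty$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Direct integration gives $\int e^{-\beta z}p_0\dd z=F(\delta_\infty)$ and $\int e^{-\beta z}K(z-\xi,s)\dd z=e^{-\beta\xi+\la s}$. Integrating \eqref{layer} against $e^{-\beta z-\la s}$ proves the first identity. The function $p^a$ satisfies \eqref{layer} with $\delta\equiv a$ and $j=P_z(-a,\cdot)$, so in the same way
\[
\MM[p^a](s)=F(\delta_\infty)-\int_0^sG(a,u)\dd u .
\]
Since $0\le\delta(u)\le\delta(s)$ for $u\le s$, the maximum principle gives $p^0\le p\le p^{\delta(s)}$ up to time $s$. Taking masses proves \eqref{sandwich}.

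By Girsanov's theorem,
\[
\MM[p^a](s)=\int e^{-\beta\xi}p_0(\xi)\,\mathbb P\big(\xi+B_u-\beta u>-a\text{ for all }u\le s\big)\dd\xi .
\]
This tends to zero as $s\to\infty$, which proves the second identity. Finally, $\MM[p]>0$ implies $\delta<\delta_\infty$. Hence $p\le p^{\delta_\infty}$ and $\MM[p](s)\to0$.
\end{proof}

\subsection{Asymptotic behavior of the free boundary}

\begin{proposition}\label{prop:small}
Formula \eqref{small} holds locally uniformly in $\ell$.
\end{proposition}

\begin{proof}
Let $\ell$ lie in a compact subset of $\R^+$, let $0\le a\le\delta_\infty$, and let $s$ be bounded. In \eqref{Gint} use
\[
K(\ell+a+\eta,s)\le K(\ell+\eta,s)=K(\ell,s)\,e^{-\ell\eta/s-\eta^2/(2s)}
\]
and rescale $\eta$ by $s$. This gives
\begin{equation}\label{Gbd}
|G(a,s)|+s\,|G_a(a,s)|\le Cs^{1/2}e^{-\ell^2/(2s)}
\end{equation}
and
\[
G(0,s)=\frac{be^{(m+1)\ell}}{\ell\sqrt{2\pi}}\,s^{1/2}e^{-\ell^2/(2s)}(1+O(s)).
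\]
Integration by parts gives $\int_0^su^\alpha e^{-\ell^2/(2u)}\dd u=2\ell^{-2}s^{\alpha+2}e^{-\ell^2/(2s)}(1+O(s))$ for every $\alpha$. Hence
\begin{gather*}
2\int_0^sG(0,u)\dd u=\Lambda(\ell)^2s^{5/2}e^{-\ell^2/(2s)}(1+O(s)),\\
\int_0^s|G(a,u)-G(0,u)|\dd u\le\frac{Ca}s\int_0^sG(0,u)\dd u .
\end{gather*}
Since $F(a)\ge a^2/2$, the upper bound in \eqref{sandwich} shows that $\delta/s$ is exponentially small. The two bounds together give $F(\delta)=(1+O(\delta/s))\int_0^sG(0,u)\dd u$. It remains to use $F(\delta)=\frac12\delta^2(1+O(\delta))$.
\end{proof}

\begin{remark}
The proof of \eqref{sandwich} also applies to ratcheting, where $b=1$ and $\ell=0$. In that case $G(a,u)=\Phi(-a/\sqrt u)+o(1)$ as $a,u\to0$. The upper bound gives $\delta\le C\sqrt s$, and the lower bound then gives $\delta\ge c\sqrt s$ for small $s$. The exponential law is therefore caused by the interval $[0,\ell]$ on which $f_\ell$ vanishes.
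\end{remark}

\begin{proposition}\label{prop:large}
Part (iv) of Theorem \ref{thm:d} holds.
\end{proposition}

\begin{proof}
The three cases are $m>-1$, $m=-1$ and $m<-1$. By \eqref{mass},
\begin{equation}\label{massgap}
\MM[p](s)\sim e^{(n-1)\delta_\infty}(e^{\delta_\infty}-1)\,(\delta_\infty-\delta(s)).
\end{equation}
Let $T^a_s$ be the heat semigroup killed at $-a$. Its kernel is $K(z-\xi,s)(1-e^{-2(z+a)(\xi+a)/s})$. If $\phi\ge0$ on $(-a,\infty)$ and $\int(\xi+a)\phi\dd\xi<\infty$, dominated convergence gives
\begin{equation}\label{killed}
\lim_{s\to\infty}s^{3/2}\int_{-a}^\infty e^{-\beta z}\,T_s^a\phi\dd z
=L_a(\phi):=\sqrt{\frac2\pi}\,\frac{e^{\beta a}}{\beta^2}\int_{-a}^\infty(\xi+a)\phi(\xi)\dd\xi .
\end{equation}
Fix $s_0>0$ and put $a=\delta(s_0)$.

\emph{Case $m\ge-1$.} For $s\ge s_0$ the function $p^a-p$ solves the heat equation in $\{z>-a\}$ and is nonpositive at $z=-a$. At time $s_0$ it is at most $P-p$, which has Gaussian decay as $z\to\infty$ by \eqref{layer}. The maximum principle and \eqref{killed} give
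\begin{equation}\label{squeeze}
\MM[p^a](s)-O(s^{-3/2}e^{-\la s})\le\MM[p](s)\le\MM[p^{\delta_\infty}](s).
\end{equation}
If $m>-1$, the first term of \eqref{G} dominates as $s\to\infty$. Indeed, the second term is $O(e^{-\la s})$ for $m\le0$, while for $m>0$ we have $\rho>r$. If $m=-1$, only the second term is present, and we use the Gaussian tail formula. By \eqref{mass}, for each $a'\ge0$,
\[
\MM[p^{a'}](s)\sim\frac{b\ka^2}r\,e^{(n-1)a'-rs/\ka^2}\times
\begin{cases}m+1,&m>-1,\\(2\pi s)^{-1/2},&m=-1.\end{cases}
\]
The error in \eqref{squeeze} is of smaller order, since $\la\ge r/\ka^2$. Let $s\to\infty$ and then $s_0\to\infty$, and use \eqref{massgap}.

\emph{Case $m<-1$.} Now $p_0$ decays exponentially. So $\phi=p(\cdot,s_0)$ has a finite first moment, and $\int\phi\le\int p_0<\infty$. For $s>s_0$ we have $T^a_{s-s_0}\phi\le p(\cdot,s)\le T^{\delta_\infty}_{s-s_0}\phi$. Thus all limit points of $s^{3/2}e^{\la s}\MM[p](s)$ lie in $[L_a(\phi),L_{\delta_\infty}(\phi)]\subset(0,\infty)$. This holds for every $s_0$, so $L_a(\phi)$ stays bounded as $s_0\to\infty$. Moreover
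\[
L_{\delta_\infty}(\phi)\le e^{\beta(\delta_\infty-a)}L_a(\phi)+C(\delta_\infty-a)\int p_0 .
\]
The length of the interval therefore tends to zero, and a positive finite limit exists. Now use \eqref{massgap}.
\end{proof}

\subsection{Joint regularity}

\begin{proposition}\label{prop:an}
The function $\delta$ is real analytic on $\R^+\times\R^+$ and satisfies \eqref{der}.
\end{proposition}

\begin{proof}
\emph{Step 1: change of time.} Fix $\ell_0>0$ and $S>0$. Let $\mathcal D\subset\mathbb C^2$ be a small polydisc centered at $(0,\ell_0)$. For $(\ep,\ell)\in\mathcal D$ and $0\le\nu\le u\le S$ put
\[
\theta(u)=\frac{\ell^2u}{1+\ep u},\qquad \Theta=\frac{\ell^2}{(1+\ep u)(1+\ep\nu)} .
\]
Then $\theta(u)-\theta(\nu)=(u-\nu)\Theta$, and $\Theta$ is uniformly close to $\ell_0^2$. The purpose of this choice is the identity
\[
e^{-\ell^2/(2\theta(u))}=e^{-\ep/2}\,e^{-1/(2u)},
\]
in which the singular factor does not contain the parameters. Put
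\[
\omega(u)=u^{1/2}e^{-1/(2u)},\qquad \Omega(u)=\int_0^u\omega .
\]
The function $\omega$ is increasing, and $\Omega$ is comparable to $u^{5/2}e^{-1/(2u)}$ on $(0,S]$.

Let $\mathcal X$ be the Banach space of bounded continuous complex functions on $(0,S]$, and write $\|\phi\|_u=\sup_{(0,u]}|\phi|$. The map $a\mapsto\sqrt{2F(a)}$ is an analytic bijection of $[0,\infty)$ with positive derivative. Its inverse $\Psi$ therefore extends holomorphically to a neighborhood of $[0,\infty)$. For $\phi\in\mathcal X$ set
\[
N(u)=\int_0^u\omega\phi,\qquad d=\Psi(\sqrt{2N}),\qquad Q=\frac{d(u)-d(\nu)}{(u-\nu)\Theta},
\]
whenever these are defined, and
\[
\mathcal G(\phi,\ep,\ell)(u)=\frac{\theta'(u)}{\omega(u)}\Big[G(d(u),\theta(u),\ell)
-\int_0^u\frac{Q\,e^{-(u-\nu)\Theta(Q-\beta)^2/2}}{\sqrt{2\pi(u-\nu)\Theta}}\,\omega(\nu)\phi(\nu)\dd\nu\Big].
\]
For real $(\ep,\ell)$ let $\phi_{\ep,\ell}=\theta'\,J(\theta,\ell)/\omega$. It belongs to $\mathcal X$ by Lemma \ref{lem:stefan} and \eqref{Gbd}. For this function $d=\delta(\theta,\ell)$, and $N\ge c\,\Omega$ by \eqref{small}. By \eqref{volt} it is a fixed point of $\mathcal G(\cdot,\ep,\ell)$. Write $\phi_0=\phi_{0,\ell_0}$.

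\emph{Step 2: estimates.} Let $\mathcal B$ be either a small complex ball about $\phi_0$, or the segment between two real elements of $\mathcal X$ with $N\ge c\,\Omega$. In both cases $\mathcal B$ is convex and bounded, $\operatorname{Re}N\ge c\,\Omega$ on $\mathcal B$, and $\sqrt{2N}$ stays in a compact subset of the domain of $\Psi$.

Take $\phi_1,\phi_2\in\mathcal B$ and put $\chi=\phi_1-\phi_2$. We have
\[
d'=\Psi'(\sqrt{2N})\frac{\omega\phi}{\sqrt{2N}},\qquad \frac\omega{\sqrt\Omega}\le Cu,\qquad
|N_1-N_2|(u)\le\Omega(u)\|\chi\|_u .
\]
It follows that $|d'(u)|\le Cu$ and $|d_1'-d_2'|(u)\le Cu\|\chi\|_u$. Hence $|d(u)|\le C_1u$, $|Q|\le C$, and
\begin{equation}\label{dQ}
|d_1-d_2|(u)\le Cu\int_0^u\|\chi\|_\zeta\dd\zeta,\qquad
|Q_1-Q_2|\le\frac C{u-\nu}\int_\nu^u\|\chi\|_\zeta\dd\zeta .
\end{equation}
Let $a$ be complex with $|a|\le2C_1u$. Expand $(\ell+a+\eta)^2$ in \eqref{Gint}. The real parts of $\ell/\theta(u)$ and $1/\theta(u)$ are at least $c/u$, and the terms containing $a$ contribute at most $C(1+\eta)$ to the exponent. Thus
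\[
|G(a,\theta(u),\ell)|\le Cu^{-1/2}e^{-1/(2u)}\int_0^\infty e^{C\eta-c(\eta+\eta^2)/u}\dd\eta\le C\omega(u).
\]
Cauchy's estimate gives $|G_a|\le C\omega(u)/u$ for $|a|\le C_1u$. Now use \eqref{dQ}, the inequality $\omega(\nu)\le\omega(u)$, and
\[
\int_0^u(u-\nu)^{-3/2}\int_\nu^u\|\chi\|_\zeta\dd\zeta\dd\nu\le2\int_0^u(u-\zeta)^{-1/2}\|\chi\|_\zeta\dd\zeta .
\]
We find that $\mathcal G$ is bounded on $\mathcal B\times\mathcal D$, and that
\begin{equation}\label{lip}
|\mathcal G(\phi_1,\ep,\ell)-\mathcal G(\phi_2,\ep,\ell)|(u)\le C\int_0^u\frac{\|\phi_1-\phi_2\|_\zeta}{\sqrt{u-\zeta}}\dd\zeta .
\end{equation}
When $\mathcal B$ is a ball, $\mathcal G(\cdot)(u)$ is holomorphic for each $u$. By the uniform bound and Cauchy's estimates, $\mathcal G$ is then holomorphic with values in $\mathcal X$.

\emph{Step 3: the fixed point.} Give $\mathcal X$ the equivalent norm $\sup_ue^{-Mu}|\phi(u)|$. By \eqref{lip}, the Lipschitz constant of $\mathcal G$ in $\phi$ is at most $C\sqrt{\pi/M}$, which is at most $\frac12$ for large $M$. Choose a closed ball for this norm, centered at $\phi_0$ and contained in the ball $\mathcal B$. Since $\mathcal G(\phi_0,0,\ell_0)=\phi_0$, this ball is invariant after $\mathcal D$ is shrunk. The iterates starting from $\phi_0$ converge uniformly on $\mathcal D$ to a fixed point $\hat\phi_{\ep,\ell}$, which is holomorphic in $(\ep,\ell)$.

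For real parameters $\hat\phi_{\ep,\ell}$ is real. Apply \eqref{lip} on the segment between $\hat\phi_{\ep,\ell}$ and $\phi_{\ep,\ell}$, with a larger $M$ if necessary. This shows that the two fixed points coincide.

\emph{Step 4: conclusion.} Let $D_u(\ep,\ell)$ be the value $d(u)$ associated with $\hat\phi_{\ep,\ell}$. It is holomorphic on $\mathcal D$, which does not depend on $u\in(0,S]$, and
\begin{equation}\label{Du}
|D_u|\le C\sqrt{\Omega(u)},\qquad \delta(s,\ell)=D_u\Big(\frac{\ell^2}s-\frac1u,\ \ell\Big).
\end{equation}
The identity holds for $s>0$ and real $\ell$ whenever the argument lies in $\mathcal D$. So $\delta$ is analytic near $(\ell_0^2u,\ell_0)$. As $\ell_0$ and $S$ are arbitrary, it is analytic on $\R^+\times\R^+$.

Differentiate \eqref{Du} with $u$ fixed, and then set $u=s/\ell^2$. By Cauchy's estimates and \eqref{small}, every derivative of $D_u$ at $(0,\ell)$ is $O(\delta(s,\ell))$, uniformly for $\ell$ near $\ell_0$. The chain rule gives the first part of \eqref{der}.

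By \eqref{small}, $D_u(\ep,\ell)/D_u(0,\ell)\to e^{-\ep/4}$ as $u\to0$ for real $\ep$. These quotients are holomorphic in $\ep$ and uniformly bounded. By Vitali's theorem, their $i$-th derivatives at $\ep=0$ tend to $(-1/4)^i$. The leading term of $\partial_s^i\delta$ is $(-\ell^2/s^2)^i\partial_\ep^iD_u$, which gives the second part.
\end{proof}

\begin{proposition}\label{prop:ell}
We have $-1\le\delta_\ell\le0$.
\end{proposition}

\begin{proof}
The function $f_\ell$ is nondecreasing in $\ell$. By \eqref{stop}, $W$ is nonincreasing in $\ell$, and hence so is $\delta$. Next, $e^{-\ell}W(z+\ell,s,\ell)$ is the value of the stopping problem with $f_\ell$ replaced by $(e^{-\ell}-e^z)^+-b(e^z-1)^+$, which is nonincreasing in $\ell$. Its positivity set $\{z>-\delta-\ell\}$ therefore grows with $\ell$.
\end{proof}

Parts (i)--(iv) of Theorem \ref{thm:d} are now proved. We shall also need the joint regularity of $W$.

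\begin{lemma}\label{lem:W}
For $s,\ell>0$, the functions $W$ and $W_z$ are jointly continuous in $(z,s,\ell)$. On each of the sets $\{-\delta\le z\le0\}$ and $\{z\ge\ell\}$, $W$ is locally the restriction of a $C^\infty$ function of $(z,s,\ell)$.
\end{lemma}

\begin{proof}
Extend $K$, $\delta$ and $j$ by zero to negative times. Then $K$ is smooth away from $(0,0)$, and $\delta$ and $j$ are jointly smooth by \eqref{der}. So \eqref{layer} shows that $W_s$ is jointly smooth in $\{z>-\delta\}$.

The analytic surface $z=-\delta(s,\ell)$ is noncharacteristic for the equation $\mathcal T\widetilde W=\widetilde W_s+1-e^z$. Near any of its points, the Cauchy--Kovalevskaya theorem gives a jointly analytic solution $\widetilde W$ with zero Cauchy data. For fixed $\ell$, the function $(W-\widetilde W)1_{\{z>-\delta\}}$ is a weak solution of the homogeneous parabolic equation across the boundary. It is therefore analytic in $z$, and so it vanishes. Thus $W_s$ is jointly smooth up to the boundary.

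Finally, regard $\mathcal TW=W_s+f_\ell$ as an ordinary differential equation in $z$. For $z\ge-\delta$ it gives
\[
W(z,s,\ell)=\frac2\beta\int_{-\delta(s,\ell)}^ze^{-m(z-\xi)}\sinh(\beta(z-\xi))\,\big(W_s(\xi,s,\ell)+f_\ell(\xi)\big)\dd\xi .
\]
Splitting the integral of $f_\ell$ at $0$ and $\ell$ proves the claims.
\end{proof}

\section{The solution and the free boundary of the dual problem}\label{sec:dual}

The function $w$ in \eqref{w} is positive exactly when
\[
y>y^*(\tau,h):=U'(h)\,e^{-\delta(\ka^2\tau,\ell(h))} .
\]
By Section \ref{sec:obs}, $y^*$ is $C^1$ on $[0,\infty)\times\R^+$. Since $\ell'(h)=A(h)-bA(bh)$, Proposition \ref{prop:ell} gives
\begin{equation}\label{slope}
-\partial_h\ln y^*=(1+\delta_\ell)A(h)-\delta_\ell\,bA(bh)\ge\min\{A(h),bA(bh)\}>0 .
\end{equation}
Also $y^*\le U'(h)\to0$ as $h\to\infty$. Put $\wH(y,\tau,h)=h$ if $y\ge y^*(\tau,h)$. Otherwise let $\wH$ be the unique $h'>h$ with $y^*(\tau,h')=y$. By \eqref{slope}, $\wH$ is locally Lipschitz, including at $\tau=0$. It is nonincreasing in $y$, tends to infinity as $y\to0$, and satisfies $h\le\wH\le h\vee I(y)$.

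Define $\Gamma(y,\tau,h)=\wU(y,\wH(y,\tau,h))$ and
\begin{equation}\label{v}
v=v^c+v^T,\qquad v^c(y,\tau,h)=\E\int_0^\tau e^{-\rho u}\,\Gamma(Y_u,\tau-u,h)\dd u .
\end{equation}
The functions $\Gamma$ and $\tU_T$ grow at most polynomially in $y$ and $1/y$, locally uniformly in $h$, so $v$ is finite. The candidate optimal plan is
\[
H^y_u=\max_{\nu\le u}\wH(Y_\nu,\tau-\nu,h),\quad
C^y_u=\min\{H_u^y,\max\{bH^y_u,I(Y_u)\}\},\quad X^y=I_T(Y_\tau).
\]
At a time $\nu$ at which the maximum is attained with a value above $h$, we have $Y_\nu\le U'(H^y_\nu)$, and so $C^y_\nu=H_\nu^y$. Thus $H^y$ is the peak process of $C^y$, and $C^y$ obeys the drawdown constraint.

The next lemma uses the decomposition by levels of the peak, as in \cite{JO22}.

\begin{lemma}\label{lem:levels}
For every nondecreasing adapted process $H\ge h$ that is finite on $[0,\tau)$,
\[
\E\int_0^\tau e^{-\rho u}\,\wU(Y_u,H_u)\dd u\le v^c(y,\tau,h),
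\]
with equality for $H=H^y$. Moreover $v_h=-w$.
\end{lemma}

\begin{proof}
For $h'>h$ let $\vartheta=\tau\wedge\inf\{u:H_u\ge h'\}$. By \eqref{w} and \eqref{stop},
\begin{align*}
\E\int_\vartheta^\tau e^{-\rho u}\,\wU_h(Y_u,h')\dd u
&\le w(y,\tau,h')+\E\int_0^\tau e^{-\rho u}\,\wU_h(Y_u,h')\dd u\\
&=\E\int_0^\tau e^{-\rho u}\,\wU_h(Y_u,h')\,1_{\{h'\le\wH(Y_u,\tau-u,h)\}}\dd u .
\end{align*}
For $H=H^y$ the time $\vartheta$ is the optimal one in \eqref{stop}, so equality holds. Integrate over $h'\in(h,\infty)$ and add $\E\int_0^\tau e^{-\rho u}\wU(Y_u,h)\dd u$. Fubini's theorem applies because
\[
\int_h^\infty\wU_h(y,h')^+\dd h'\le U(h\vee I(y))-U(h),
\]
which has polynomial growth. The first and last expressions give the asserted inequality. The equality of the last two gives a formula for $v^c$ whose derivative in $h$ is $-w$.
\end{proof}

Let $\zeta_u=e^{-\rho u}Y_u/y$ be the state price density. For a consumption process $C$ obeying the constraint and a terminal wealth $X\ge0$, let $\mathcal U(C,X)$ be the expected discounted utility. Let $\mathcal P(C,X)=\E[\int_0^\tau\zeta_uC_u\dd u+\zeta_\tau X]$ be the price. For plans of finite price, Lemma \ref{lem:levels} gives
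\begin{equation}\label{lagr}
\mathcal U(C,X)-y\,\mathcal P(C,X)\le v(y,\tau,h),\quad\text{with equality for }(C^y,X^y).
\end{equation}

\begin{theorem}\label{thm:v}
For $\tau>0$ we have $v\in C^{2,1,1}$ and $v_y\in C^1$, and $v$ solves \eqref{dual}. Moreover
\[
-v_y=\mathcal P(C^y,X^y),\qquad v_{yy}>0,\qquad v_y(0+,\tau,h)=-\infty,\qquad v_y(\infty,\tau,h)=-\underline x .
\]
\end{theorem}

\begin{proof}
Since $\Gamma$ is locally Lipschitz, \eqref{v} is a classical solution of
\begin{equation}\label{lin}
v_\tau-\mathcal Lv=\Gamma,\qquad v(\cdot,0,h)=\tU_T .
\end{equation}
Apply interior Schauder estimates to $v$, and interior $W^{2,1}_q$ estimates to its difference quotients in $\tau$. They give local H\"older bounds on $v_y,v_{yy},v_\tau,v_{y\tau}$, locally uniformly in $h$. As $v$ is jointly continuous, so are these derivatives. The derivatives $v_h=-w$ and $v_{yh}=-w_y$ are continuous by Lemma \ref{lem:W}. We have $\Gamma\ge\wU$, because $\wU_h(y,h')\ge0$ for $h'\le I(y)$. We have $\Gamma=\wU$ where $w>0$. This proves \eqref{dual}.

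By \eqref{lagr}, $v$ is a maximum of affine functions of $y$. So it is convex and $-v_y=\mathcal P(C^y,X^y)$. Both $C^y$ and $X^y$ are nonincreasing in $y$ on every path. Consider the times and paths for which
\[
U'(H_u^y)<Y_u<U'(bH_u^y).
\]
This condition is open. It is met by a path that first stays above $y^*(\tau-\cdot,H_0^y)$ and then enters $(U'(H^y_0),U'(bH^y_0))$. Since Wiener measure has full support, the condition holds on a set of positive $\mathrm du\otimes\mathbb P$ measure. On that set $C_u^y=I(Y_u)$ locally in $y$, so its derivative in $y$ is strictly negative. Fatou's lemma gives $v_{yy}>0$.

Finally, $C^y\downarrow bh$ and $X^y\downarrow0$ as $y\to\infty$, while $C^y\ge b\wH(y,\tau,h)\to\infty$ as $y\to0$. This gives the two limits.
\end{proof}

The next lemma converts the asymptotics of $\delta$ into those of the wealth gap.

\begin{lemma}\label{lem:curv}
Fix $h$ and put $y_0=U'(h)$. As $\tau\to0$, uniformly for $y\in[y^*(\tau,h),y_0]$,
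\[
y_0\,v_{yy}(y,\tau,h)=R(\tau,h)+\frac\tau{A(h)}+o(\tau).
\]
Moreover $R=O(\tau^{-1/2})$, and $R$ behaves as stated in Theorem \ref{thm:x}(ii).
\end{lemma}

\begin{proof}
Write $S_u\phi(y)=e^{-\rho u}\E\phi(Y_u)$. We use three standard properties of this Gaussian kernel, for $y$ near $y_0$ and $u\to0$.
\begin{enumerate}
\item[(a)] If $\phi$ has polynomial growth and vanishes near $y_0$, all derivatives of $S_u\phi$ are $O(e^{-c/u})$ for some $c>0$.
\item[(b)] If $\phi$ is $C^2$ with compact support, then $(S_u\phi)''(y)\to\phi''(y_0)$ as $(y,u)\to(y_0,0)$.
\item[(c)] If $\phi$ is Lipschitz with compact support, then $(S_u\phi)''=O(u^{-1/2}\|\phi'\|_\infty)$ and $(S_u\phi)'''=O(u^{-1}\|\phi'\|_\infty)$.
\end{enumerate}
Split $\tU_T$ by a smooth cutoff around $y_0$. By (a) and (c), $R=O(\tau^{-1/2})$, and $v^T_{yy}$ varies over $[y^*,y_0]$ by $O(\delta/\tau)$. This is $o(\tau)$ by \eqref{small}. If $y_0<U_T'(0+)$, then $\tU_T$ is $C^2$ near $y_0$ with $\tU_T''(y_0)=-1/U_T''(x_0)$, and (b) gives the limit of $R$. If $y_0>U_T'(0+)$, then $\tU_T$ is constant near $y_0$, and (a) gives $R=o(\tau)$.

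For $v^c$, work on a compact neighborhood of $y_0$ inside $(0,U'(bh))$. There write
\[
\Gamma(y,\tau,h)=\tU(y)+D(y,\tau),\qquad \tU(y)=U(I(y))-yI(y).
\]
The function $\tU$ is $C^2$, with $y_0\tU''(y_0)=1/A(h)$. For $y\ge y_0$ we have $D=0$. For $y<y_0$, the value $\wH$ lies in a fixed compact set, $y^*(\tau,\wH)\le y\le U'(\wH)$, and $\Gamma=U(\wH)-y\wH$. Hence, almost everywhere,
\[
D_y=I(y)-\wH+(U'(\wH)-y)\,\wH_y .
\]
The local uniformity in \eqref{small} gives $U'(\wH)-y=O(\tau)$, and so $I(y)-\wH=O(\tau)$. By \eqref{slope}, $\wH_y$ is bounded. Thus $D$ and $D_y$ are $O(\tau)$.

Now split $\Gamma$ by a cutoff in $v^c=\int_0^\tau S_u\Gamma(\cdot,\tau-u,h)\dd u$. The distant part contributes $o(\tau)$ to $y_0v^c_{yy}$ by (a). The part $\tU$ contributes $\tau/A(h)+o(\tau)$ by (b). The part $D$ contributes $O(\tau^{3/2})$ by (c).
\end{proof}

\section{The solution and the free boundaries of the original problem}\label{sec:orig}

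\subsection{Proof of Theorem \ref{thm:V}}

For an admissible strategy, $\zeta_uX_u+\int_0^u\zeta_\nu C_\nu\dd\nu$ is a nonnegative local martingale, so $\mathcal P(C,X_\tau)\le x$. By \eqref{lagr}, $V\le v+xy$ for every $y>0$.

For $x>\underline x$, Theorem \ref{thm:v} gives a unique $y$ with $x=-v_y=\mathcal P(C^y,X^y)$. By martingale representation, some portfolio $\Pi$ finances $(C^y,X^y)$ from $x$ with nonnegative wealth. The variables $H^y_\tau$, $X^y$ and $\sup_u\zeta_u^{\pm1}$ have moments of all orders. The Burkholder--Davis--Gundy and H\"older inequalities therefore give $\E\int_0^\tau\Pi_u^2\dd u<\infty$. So this strategy is admissible, and equality in \eqref{lagr} shows that it is optimal. Hence
\[
V(x,t,h)=\min_{y>0}\big(v(y,\tau,h)+xy\big).
\]
At the minimizer,
\[
V_x=y,\qquad V_{xx}=-1/v_{yy},\qquad V_t=-v_\tau,\qquad V_h=-w .
\]
These identities give the stated regularity and the range of $V_x$, and they turn \eqref{dual} into the variational inequality in \eqref{HJB}.

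For the terminal condition, $\limsup_{t\to T}V\le\inf_y(\tU_T(y)+xy)=U_T(x)$. Consuming $bh$ and holding no stock gives the reverse inequality for the lower limit.

By the Markov property, optimal wealth is $X_u=-v_y(Y_u,\tau-u,H^y_u)$ for $u<\tau$. Thus $Y=V_x$ along the optimal path, which gives the formula for $C$. Since $v_y$ is $C^1$ and $H^y$ is continuous and nondecreasing, a first-order Taylor expansion along partitions gives $\mathrm d\langle X,B\rangle_u=\ka Y_uv_{yy}\dd u$. Hence $\sigma\Pi=\ka Yv_{yy}$, which is the formula for $\Pi$. \qed

\subsection{Proofs of Theorems \ref{thm:d} and \ref{thm:x}}

Since $V_h=-w$ vanishes exactly when $V_x\le y^*$, we obtain \eqref{S}. This completes the proof of Theorem \ref{thm:d}. The regions have the form stated in Theorem \ref{thm:x}, with
\begin{equation}\label{xs}
x^*=-v_y(y^*(\tau,h),\tau,h),\quad x^H=-v_y(U'(h),\tau,h),\quad x^L=-v_y(U'(bh),\tau,h).
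\end{equation}
Their order follows from $y^*<U'(h)<U'(bh)$ and Theorem \ref{thm:v}.

\emph{Regularity.} Let $U\in C^{k+1}$, and let $\bar y(\tau,h)$ be one of $y^*(\tau,h)$, $U'(h)$, $U'(bh)$. Then $\bar y$ and $\ell(\cdot)$ are $C^k$. The source in \eqref{lin} is not smooth at $y=\bar y$, so we pass to a nearby peak. Fix $(\tau_0,h_0)$. For any $h_1$, the identity $v_h=-w$ and \eqref{w} give
\begin{equation}\label{shift}
v_y(\bar y,\tau,h)=v_y(\bar y,\tau,h_1)+\int_h^{h_1}\frac{U'(h')}{\ka^2\bar y}\,
W_z\Big(\ln\frac{\bar y}{U'(h')},\ \ka^2\tau,\ \ell(h')\Big)\dd h' .
\end{equation}
Choose $h_1$ close to $h_0$, with $h_1>h_0$ for $x^*$ and $x^L$, and $h_1<h_0$ for $x^H$. Let $z$ denote the first argument of $W_z$ in \eqref{shift}. By \eqref{slope} and continuity, the following holds for $(\tau,h)$ near $(\tau_0,h_0)$.
\begin{itemize}
\item For $x^*$ and $x^H$, we have $y^*(\tau,h_1)<\bar y<U'(h_1)$, and $-\delta(\ka^2\tau,\ell(h'))\le z\le0$ on the whole interval of integration.
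\item For $x^L$, we have $\bar y>U'(bh_1)$, and $z\ge\ell(h')$ on the whole interval of integration.
\end{itemize}
In each case $\Gamma(\cdot,\cdot,h_1)$ is affine in $y$ and independent of $\tau$ near the point considered. So $v(\cdot,\cdot,h_1)$ is $C^\infty$ there, by interior regularity for \eqref{lin}. By Lemma \ref{lem:W}, the integrand in \eqref{shift} is a $C^k$ function of $(\tau,h,h')$ on the closed region of integration. Hence the three thresholds are $C^k$. The case $k=1$ uses only \eqref{U}.

The derivative in $h$ of each threshold is $-v_{yy}\,\bar y_h+w_y$. It is positive, because $v_{yy}>0$, $\bar y_h<0$ and $w_y\ge0$. This proves (i).

\emph{Behavior at maturity.} As $\tau\to0$, the convex functions $v(\cdot,\tau,h)$ converge to the $C^1$ function $\tU_T$. So $-v_y\to I_T$ locally uniformly, which gives the limits of $x^L$ and $x^H$. With $\delta=\delta(\ka^2\tau,\ell(h))$, \eqref{xs} and Lemma \ref{lem:curv} give
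\[
x^*-x^H=\int_{U'(h)e^{-\delta}}^{U'(h)}v_{yy}\dd y
=(1-e^{-\delta})\Big(R(\tau,h)+\frac\tau{A(h)}+o(\tau)\Big).
\]
Since $R\ge0$, inserting \eqref{small} proves \eqref{gap}. The logarithmic limit follows because the factor $R+\tau/A(h)$ lies between $\tau/A(h)$ and $O(\tau^{-1/2})$. \qed

\end{document}
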